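# MANCaLog with Graded Influence: Exact Minimal Models in Polynomial Time for Ridge-Free Piecewise-Linear Rules

Claude

*Autonomous unpublished manuscript*

## Abstract

Shakarian, Simari and Schroeder proved that the minimal model of a consistent MANCaLog program can be computed in polynomial time. Their proof needs influence to depend only on how many neighbors pass a yes/no test. Later annotated logics let influence depend on the neighbors' weights, but their convergence bound grows with the height of the annotation lattice, which is infinite for exact rational weights.

We extend the polynomial-time theorem to such graded influence. Rules may use any nondecreasing rational piecewise-linear functions that have no *ridge*, meaning a concave crease like that of $\min(x,y)$. This includes averages, maxima, and response curves with jumps, saturation and slopes above one. The original fixed-point operator need not converge on these programs. We give an operator that finds the exact minimal model in time polynomial in the input size and the time horizon. If facts never expire, we also compute the exact long-run outcome in polynomial time, with no dependence on the horizon. Admitting any one function with a ridge makes both tasks NP-hard.

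## 1 Introduction and Related Work

Opinions, interest in a product and financial distress all spread through networks by degrees. Tipping models [17] count the affected neighbors of an agent, whereas averaging models [16] use how strongly each one is affected. The logic MANCaLog of Shakarian, Simari and Schroeder [1] is of the first kind. Its labels carry intervals of weights, but a rule sees only how many neighbors pass a test.

The main result of [1] (Theorems 3.1 and 3.3 there) is that an operator $\Gamma$ reaches the minimal model of a consistent program after $O(|P|\cdot d^{in}_*\cdot t_{max}\cdot|E|)$ applications. The proof counts the finitely many bounds that a rule can produce. It fails as soon as a rule passes on an average of weights.

We show that the conclusion holds for a larger language, in which ordinary rules are mixed with *graded* rules built from nondecreasing rational piecewise-linear functions.

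- If the functions in rules of delay zero are ridge-free, then consistency, entailment and the exact minimal model are computable in time polynomial in the input size and $t_{max}$ (Theorem 3.5).
- If all functions are ridge-free and facts never expire, then the limits of all weights are computable in time polynomial in the input size alone. We also determine which limits are reached in finite time (Theorem 4.1).
- Unless P = NP, neither result extends to any function with a ridge (Proposition 4.2).

Section 2 defines the language, Section 3 computes minimal models, and Section 4 treats long-run outcomes.

*The appendix contains complete proofs.*

### 1.1 Desiderata for Graded Influence

We ask four things of an extension of the original theorem.

**1. Real-valued influence.** A rule should be able to read the weights of its neighbors, alongside all constructs of the original language.

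**2. Amplification.** A response curve should be allowed to rise with slope above one, as an S-shaped curve does, and also to jump or level off. We therefore cannot assume contraction or conservation.

**3. Several rules per target.** When several rules apply, the tightest bound prevails, so maxima occur inside the recursion.

**4. Exact answers in polynomial time.** An arbitrarily small error can change whether a tipping rule fires.

### 1.2 Related Work

Functions of annotations go back to Kifer and Subrahmanian [5], who also observed that the resulting fixed-point operator need not be continuous. They are supported by PyReason [3] and LAT logic [4], the successors of MANCaLog. Theorem 4.2 of [4] bounds the number of iterations by the product of the lattice height, the number of atoms and $t_{max}$. With $b$-bit weights this is exponential in $b$. Rules of delay zero, which are the difficult case for a finite horizon, appear in [4] and underlie the single-time-point application in [2].

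Our problem reduces to finding the least solution of monotone inequalities. For linear inequalities this is linear programming [11], and Pang [12] treats linear least-element problems with bounds. Chatterjee et al. [9] obtain polynomial time for monotone max-only systems under a stability condition. Strategy iteration [7, 8] solves systems with both minima and maxima exactly, but without a polynomial bound. The restricted Horn constraints of Bodirsky and Mamino [10] are tractable. In our terms, they switch linear bounds on at thresholds, whereas a saturating curve requires a linear bound to be switched off.

The closest algorithm is that of Besting, Hoefer and Huth [6] for least clearing states of financial networks. It proceeds in phases between breakpoints, and leaves a phase along a Perron eigenvector when necessary. We use both ideas. Their payment functions conserve money and are linear within a phase. Our maps may amplify and are only convex within a phase, so a phase can contain exponentially many linear regions. We cross a whole phase with a few linear programs.

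| Criterion | MANCaLog [1] | LAT [4] | Strategy iteration [7] | Clearing [6] | This paper (ridge-free) |
|---|---|---|---|---|---|
| 1. Real-valued influence | No | Yes | Yes | Yes | Yes |
| 2. Amplification | Jumps only | Yes | Yes | No | Yes |
| 3. Several rules per target | Yes | Yes | Yes | No | Yes |
| 4. Proved time bound | Polynomial | Grows with height | No polynomial bound | Strongly polynomial | Polynomial |

Whether an iteration attains its limit in finite time, a question we meet in Section 4, was studied for Bellman operators by Varonka and Watanabe [13].

## 2 Framework

### 2.1 Syntax and Semantics

We first recall the language of [1]. A network is a directed graph $G=(V,E)$ with maximum in-degree $d^{in}_*$. Its nodes and edges are its *components*. Each label is *fluent* or *non-fluent*.

An *interpretation* $I$ assigns a nonempty interval $I(t,c,L)\subseteq[0,1]$ to each time $t\in\{0,\dots,t_{max}\}$, component $c$ and label $L$. Endpoints may be open or closed. The *atom* $\langle L,bnd\rangle$ holds at $(t,c)$ if $I(t,c,L)\subseteq bnd$. A program has three kinds of statements.

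- A *fact* is $(a,c):[t_1,t_2]$, where $a$ is an atom. Non-fluent facts span all times.
- An *integrity constraint* is $a\hookleftarrow b$, where $a$ is a fluent atom and $b$ is a conjunction of atoms.
- An *ordinary rule* is $L\xleftarrow{\Delta t}f,(g_{edge},g_{node},h)_{ifl}$. Here $L$ is fluent, $\Delta t\ge0$ is an integer delay, $f,g_{edge},g_{node}$ are Boolean formulas of non-fluent atoms, and $h$ is a conjunction of atoms. The interval-valued function $ifl$ satisfies $ifl(x',y)\subseteq ifl(x,y)$ for $x'>x$.

We now add graded influence.

**Definition 2.1 (Aggregator).** An *aggregator* is a nondecreasing function $\varphi:[0,1]^k\to[0,1]$ given by a table. The table lists rational hyperplanes, including all $x_i=0$ and $x_i=1$. A *face* is a nonempty set consisting of all points of the cube with a given sign vector with respect to these hyperplanes. For each face, the table gives its sign vector and a rational affine function equal to $\varphi$ on it. A *response curve* is an aggregator with $k=1$.

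Aggregators need not be continuous.

**Definition 2.2 (Ridge).** An aggregator has a *ridge* if, after all but two arguments are fixed at rational values, it agrees near some rational point $(x_0,y_0)\in(0,1)^2$ with
$$c_0+c_1(x-x_0)+c_2(y-y_0)+\min\{\gamma(x-x_0),\ \delta(y-y_0)\},$$
where the constants are rational and $\gamma,\delta>0$. Otherwise it is *ridge-free*.

Every response curve is ridge-free. So is every convex aggregator, such as the maximum or a weighted average of two arguments. Longer averages are compositions of binary ones. The minimum and the median have ridges.

**Definition 2.3 (Term).** The basic *terms*, evaluated at a pair $(t,c)$, are:

- rational constants in $[0,1]$;
- atoms, with value 1 if they hold and 0 otherwise;
- $\mathrm{pro}(L)=\inf I(t,c,L)$ and $\mathrm{con}(L)=1-\sup I(t,c,L)$.

Further terms are formed by applying aggregators to terms.

**Definition 2.4 (Graded Rule).** A *graded rule* is $L\xleftarrow{\Delta t}f,(g_{edge},g_{node},h)_{\alpha,\beta}$, where $h$ is a term, $\alpha$ and $\beta$ are response curves, and the other parts are as in an ordinary rule. The curves may be specified separately for each node. Edges may carry positive rational strengths, equal to 1 by default.

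From now on a program may contain both kinds of rules. All numbers are rational and written in binary. The *input* consists of the network and the program, including the aggregator tables and the values $ifl(x,y)$ for $x\le y\le d^{in}_*$.

### 2.2 Satisfaction

A fluent fact is satisfied if its atom holds at $c$ throughout $[t_1,t_2]$. A non-fluent fact requires the interval to equal the stated bound. An integrity constraint $a\hookleftarrow b$ is satisfied if $a$ holds wherever $b$ does.

A rule *acts* at $(t,v)$ if $t\ge\Delta t$ and the node $v$ satisfies $f$. An in-neighbor $u$ of $v$ is *eligible* if $u$ satisfies $g_{node}$ and $(u,v)$ satisfies $g_{edge}$. The rule is satisfied if, wherever it acts, $I(t,v,L)$ is contained in the following bound, evaluated at time $t-\Delta t$.

- For an ordinary rule the bound is $ifl(x,y)$, where $y$ neighbors are eligible and $x$ of them satisfy $h$.
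- For a graded rule it is $[\alpha(\xi),1-\beta(\xi)]$, which may be empty. Here $\xi$ is the strength-weighted average of $h$ over the eligible neighbors, or 0 if there are none.

A triple $(t,c,L)$ is *targeted* if a fact covers it, a rule with head $L$ acts at $(t,c)$, or the body of an integrity constraint with head label $L$ holds at $(t,c)$.

A *model* satisfies all statements and assigns $[0,1]$ to untargeted triples. In a *canonical model*, an untargeted triple with $t\ge1$ instead keeps its interval from time $t-1$.

### 2.3 Consistency and Entailment

A program is *consistent* if it has a model. It *entails* a fact if the fact's atom holds at the stated component and times in every model. The *minimal model* is a model each of whose intervals contains the corresponding interval of every other model. It therefore answers all entailment queries. The canonical versions are defined in the same way.

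The operator $\Gamma$ of [1] intersects each interval with all bounds currently imposed on it. The next example, of the kind known from [5], shows that it is no longer sufficient.

**Example 2.1.** Node 1 satisfies the fact $\langle\mathit{likes},[1,1]\rangle$ at all times. Nodes 2 and 3 each have an edge from node 1 and from one another. With $\mathsf{Tr}$ a tautology, take
$$\mathit{likes}\xleftarrow{\Delta t}\mathsf{Tr},(\mathsf{Tr},\mathsf{Tr},\mathrm{pro}(\mathit{likes}))_{\mathrm{id},0},\qquad \langle\mathit{buys},[1,1]\rangle\hookleftarrow\langle\mathit{likes},[1,1]\rangle .$$

For $\Delta t=0$, every model has node 2 buying. Yet $k$ applications of $\Gamma$, starting from $[0,1]$ everywhere, give only $\mathrm{pro}(\mathit{likes})=1-2^{1-k}$ at node 2. The constraint never fires there, so even the limit of the iterates is not a model.

For $\Delta t=1$, the minimal model has $\mathrm{pro}(\mathit{likes})=1-2^{-t}$ at node 2, and that node never buys. ∎

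## 3 Fixed Point Model Computation

We translate programs into numerical inequalities and then solve the inequalities. Vectors are ordered coordinatewise, and $\vee,\wedge$ denote coordinatewise maximum and minimum.

**Definition 3.1 (System).** A *system* $S$ is a finite set of constraints $x_i\ge\varphi(x_{j_1},\dots,x_{j_k})$ on $x\in[0,1]^n$, where each $\varphi$ is an aggregator. It is *ridge-free* if all its aggregators are. Let $F_i(x)$ be the maximum of 0 and the right-hand sides of the constraints on $x_i$. Let $N$ be the total number of faces, summed over the constraints.

The solutions are the points with $F(x)\le x$. By Tarski's theorem, there is a least solution above any given point.

**Lemma 3.1.** *From a program $P$ one can construct in polynomial time:*

- *a system $S_0$ with a distinguished variable $\mathit{clash}$;*
- *fact constraints $x_i(t)\ge1$, for $t$ in the time interval of a fact;*
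- *delay constraints $x_i(t)\ge x_j(t-\Delta t)$, for $t\ge\Delta t\ge1$.*

*Define $x(0),x(1),\dots$ in turn, letting $x(t)$ be the least solution of $S_0$ that meets the fact and delay constraints at time $t$. Then:*

1. *$P$ is consistent if and only if $\mathit{clash}=0$ in every $x(t)$ with $t\le t_{max}$. In that case $P$ has a minimal model, whose intervals at time $t$ can be read off from $x(t)$.*
2. *$S_0$ uses only the aggregators of $P$, response curves and weighted averages. The aggregators of rules with positive delay occur in an acyclic part of $S_0$ on which the rest of $S_0$ does not depend.*

The next lemma is the only place where ridge-freeness is used directly.

**Lemma 3.2.** *Let $\varphi$ be a ridge-free aggregator and $p$ a rational point of its domain. In polynomial time one can compute a subset $R$ of the domain, called the chart at $p$, and a list of affine functions such that:*

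1. *$R$ is defined by $x\ge p$ and inequalities $w\cdot x<b$ or $w\cdot x\le b$ with $w\ge0$;*
2. *$R$ contains every $x\ge p$ in the face of $p$;*
3. *the affine functions have nonnegative linear coefficients, and their maximum equals $\varphi$ on $R$.*

For a ridge-free system and a rational point $p$, let $R(p)$ be the set of $x\in[0,1]^n$ with $x\ge p$ for which the arguments of every constraint stay in their chart at $p$. Let $\bar R(p)$ be the polytope obtained by making all its inequalities weak.

Each affine function $a_e\cdot x+b_e$ listed for a constraint on $x_i$ is a *row* $e$ with *head* $i_e=i$. We add a zero row for every $i$ and put
$$C_i(x)=\max_{e:\,i_e=i}(a_e\cdot x+b_e).$$
The map $C$ is monotone, convex and continuous, and $C=F$ on $R(p)$.

**Definition 3.2 ($\Lambda$ Operator).** With $\bar R=\bar R(p)$, compute $\Lambda(p)$ as follows.

1. Consider the polyhedron of pairs $(x,\varepsilon)$ with $x\in\bar R$, $\varepsilon\ge0$ and $C(x)\le x+\varepsilon\mathbf 1$. Take a vertex $(z,\varepsilon)$ that minimizes first $\varepsilon$ and then $\sum_i x_i$. If $\varepsilon=0$, return $z$.
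2. If $z\vee C(z)\notin\bar R$, return $z\vee C(z)$.
3. Otherwise find $d\ge0$ with $\sum_i d_i=1$, by the construction in Section 6.3, such that
$$C_i(z+sd)\ge z_i+sd_i+\varepsilon\qquad\text{whenever }s\ge0\text{ and }d_i>0.\tag{1}$$
Let $q$ be the last point of the ray $z+sd$ in $\bar R$. Return $q\vee C(q)$.

An *ideal* is a nonempty subset of $[0,1]^n$ that is closed downward and closed under $\vee$. It is *invariant* if $F$ maps it into itself. For example, the points below a solution form an invariant ideal.

**Lemma 3.3.** *For a ridge-free system $S$ and a rational point $p$, the point $\Lambda(p)$ is well defined, and:*

1. *$p\le\Lambda(p)\le\sup J$ for every invariant ideal $J$ containing $p$;*
2. *either $\Lambda(p)\notin\bar R(p)$ or $C(\Lambda(p))\le\Lambda(p)$;*
3. *$\Lambda(p)$ is computable in polynomial time. If $Q$ is a common denominator of $p$, then $\Lambda(p)$ has a common denominator $QQ'$, where the bit length of $Q'$ is polynomial in the size of $S$ alone.*

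**Theorem 3.4.** *For a ridge-free system and a rational point $p$, the least solution above $p$ is $\Lambda^{N+1}(p)$. It is computable in polynomial time.*

*Proof (sketch).* The iterates never pass the least solution. Each application either reaches it or moves the arguments of some constraint out of their chart. In the second case those arguments never return to the face where they started, so this happens at most $N$ times. Bit lengths grow only additively. ∎

This gives our extension of the main theorem of [1].

**Theorem 3.5.** *Let $P$ be a program whose rules with $\Delta t=0$ use only ridge-free aggregators. Rules with positive delay may use arbitrary aggregators. In time polynomial in the input size and $t_{max}$, one can decide consistency and entailment and, if $P$ is consistent, compute its minimal model exactly.*

**Corollary 3.6.** *Theorem 3.5 also holds for canonical models, provided that every label heading an integrity constraint is covered by a fact at every component and time. Facts with bound $[0,1]$ suffice.*

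Some such proviso is needed even without graded rules, although Theorem 3.4 of [1] is stated without one.

**Example 3.1.** Take one node $v$, $t_{max}=1$, the facts $(\langle B,[1,1]\rangle,v):[0,0]$ and $(\langle A,[0,1]\rangle,v):[1,1]$, and the constraint $\langle B,[0,0]\rangle\hookleftarrow\langle A,[1,1]\rangle$. At time 1, a canonical model has $B=[0,0]$ if $A=[1,1]$, and $B=[1,1]$ otherwise. Both cases occur, so there is no minimal canonical model. ∎

## 4 Applications

**Expressible influences.** A response curve applied to a weighted average gives every function $\min\{1,\max\{0,\sum_i w_ix_i-\theta\}\}$ with rational $w_i\ge0$ and $\theta$. This includes Łukasiewicz conjunction and disjunction. Theorem 3.5 allows these functions to be combined recursively with maxima, S-shaped curves and the tipping rules of [1].

**Long-run outcomes.** With positive delays, a graded cascade can take exponentially long to settle, as it does for the curve $\min\{1,\xi+2^{-b}\}$ on a cycle. It may also never settle. Example 2.1 shows that erasing the delays can give the wrong long-run answer.

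Call a program *persistent* if every fact has the form $(a,c):[t_1,t_{max}]$. Such a program makes sense for every horizon at least as large as the starting times $t_1$.

**Theorem 4.1.** *Let $P$ be persistent, with all aggregators ridge-free and arbitrary delays. In time polynomial in the input size, with delays and starting times in binary, one can decide whether $P$ is consistent for every horizon. If it is, one can also:*

1. *compute the limit as $t\to\infty$ of each interval endpoint in the minimal model;*
2. *determine which of these limits are reached at a finite time;*
3. *decide whether a given atom is ever entailed at a given component.*

**Limits of the extension.** Both theorems depend on ridge-freeness.

**Proposition 4.2.** *Let $\varphi$ be any aggregator with a ridge. There is a fixed finite set of graded rules, using only $\varphi$ and ridge-free aggregators, for which the following hold when the network and facts are the input.*

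1. *With all delays 0 and $t_{max}=0$, consistency is NP-hard, and entailment is coNP-hard even for consistent programs.*
2. *With all delays 1 and persistent facts, consistency for every horizon is NP-hard.*

## 5 Conclusion

The tractability theorem for MANCaLog does not require rules to take finitely many values. It holds for ridge-free piecewise-linear influence, without continuity or contraction. For persistent programs of this kind, the long-run outcome can be computed without stepping through time.

Our algorithms use linear programming. We do not claim that they are strongly polynomial, or that they are faster than $\Gamma$ on ordinary programs with a short horizon. Nonlinear functions such as the product t-norm are not covered.

## 6 Appendix

We use four standard facts.

- A monotone map $\Phi$ of a complete lattice has a least point with $\Phi(x)\le x$, and this point is fixed [15].
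- Rational linear programs can be solved in polynomial time. This includes finding an optimal vertex and testing feasibility with strict inequalities [14].
- If $Bd\ge\mathbf 1$, $d\ge0$ is infeasible, then some $\pi\ge0$ has $\pi B\le0$ and $\sum_e\pi_e=1$ (Farkas' lemma [14]).
- A nonnegative square matrix has a nonzero nonnegative eigenvector for its spectral radius (Perron–Frobenius).

### 6.1 Proof of Lemma 3.1

In every model, non-fluent labels have the values given by their facts, and $[0,1]$ elsewhere. If these facts conflict or have an empty bound, output the single constraint $\mathit{clash}\ge1$. Otherwise all non-fluent terms, target criteria and sets of eligible neighbors are constants.

**Coding intervals.** Let $K$ consist of 0, 1 and the endpoints of all bounds in atoms of $P$ and in the listed values of its influence functions. For $\kappa\in K$, call $[\kappa,1]$ and $(\kappa,1]$ *lower half-lines*, and $[0,\kappa]$ and $[0,\kappa)$ *upper half-lines*. Each bound just mentioned, including $\emptyset$, is an intersection of two half-lines.

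A *slot* is a pair $(c,L)$ with $L$ fluent. Each slot has variables $\lambda$, $\upsilon$, and $s_H$ for every half-line $H$. Write $[\![\cdot]\!]$ for truth values. The *code* of a nonempty interval $B$ is
$$\lambda=\inf B,\qquad \upsilon=1-\sup B,\qquad s_H=[\![B\subseteq H]\!].$$

Put into $S_0$ the *coherence constraints*
$$s_{[\kappa,1]}\ge[\![\lambda\ge\kappa]\!],\qquad s_{(\kappa,1]}\ge[\![\lambda>\kappa]\!],\qquad \lambda\ge\kappa\,[\![s_H=1]\!],$$
the last for both lower half-lines $H$ with endpoint $\kappa$. Add their mirror images for $\upsilon$ and the upper half-lines. Also add
$$\mathit{clash}\ge[\![\lambda+\upsilon>1]\!],\qquad \mathit{clash}\ge[\![s_H=s_{H'}=1]\!]\quad\text{whenever }H\cap H'=\emptyset.$$
Each test is a threshold curve applied to an average. Here and below, a compound expression is split up by giving each subexpression a fresh auxiliary variable with a single constraint. Every code satisfies coherence and triggers no clash test.

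*Claim.* Suppose the values of a slot satisfy coherence, all $s_H$ are 0 or 1, and no clash test is triggered. Then these values are the code of the nonempty interval
$$B=[\lambda,1-\upsilon]\cap\bigcap_{s_H=1}H.\tag{2}$$

By coherence, the half-lines in (2) can remove only endpoints of $[\lambda,1-\upsilon]$. So $B$ can be empty only if this interval is a single point, removed by, say, $(\lambda,1]$. But then $\lambda\in K$ and $s_{[0,\lambda]}=1$, which triggers a clash. Hence $B\ne\emptyset$, $\inf B=\lambda$ and $\sup B=1-\upsilon$.

Now let $B\subseteq H$ for a lower half-line $H$. Coherence gives $s_H=1$ unless $H=(\lambda,1]$. In that case some half-line in (2) removes $\lambda$. It cannot be an upper one, since $B\neq\emptyset$, so it is $H$. Upper half-lines are symmetric, which proves the claim.

**Coding statements.** The atom with bound $H\cap H'$ is evaluated as $[\![s_H=s_{H'}=1]\!]$. A conjunction is evaluated by testing whether an average equals 1. The terms $\mathrm{pro}$ and $\mathrm{con}$ are the variables $\lambda$ and $\upsilon$. To *assert* the bound $H\cap H'$ under a condition $y$ is to add $s_H\ge y$ and $s_{H'}\ge y$.

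- A fact asserts its bound under the condition 1 during its time interval.
- An integrity constraint asserts its head under its body, at every component.
- An ordinary rule, at a node satisfying $f$ with $m$ eligible neighbors, asserts $ifl(j,m)$ for each $0\le j\le m$. The condition is that at least $j$ of these neighbors satisfy $h$, which is a threshold of an average. This is equivalent to the rule because the values of $ifl$ are nested.
- A graded rule, at a node satisfying $f$, evaluates $\alpha(\xi)$ and $\beta(\xi)$ in auxiliary variables $y,y'$ and adds $\lambda\ge y$ and $\upsilon\ge y'$.

For a rule with positive delay, the final inequalities into the head slot become delay constraints. The inequalities from facts are the fact constraints. Everything else belongs to $S_0$. The construction is polynomial and gives part 2.

**Correctness.** By induction on $t$, the sequence $x(t)$ is the least sequence satisfying all constraints. In it, each variable equals the maximum of 0 and its right-hand sides. So auxiliary variables equal their expressions, and $\mathit{clash}$ and all $s_H$ are 0 or 1.

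The codes of any model, with auxiliary variables evaluated exactly and $\mathit{clash}=0$, satisfy all constraints. Hence consistency implies $\mathit{clash}=0$ in every $x(t)$.

Conversely, suppose $\mathit{clash}=0$ throughout. By the claim, the $x(t)$ code an interpretation $I^*$, and it satisfies all statements. Suppose $(t,c,L)$ is untargeted in $I^*$, with $L$ fluent. Apart from coherence, every constraint into that slot at time $t$ then has right-hand side 0. Lowering the slot to the code of $[0,1]$ preserves all constraints, so by leastness it already has that code. Thus $I^*$ is a model.

The codes of any other model lie above the $x(t)$. By (2), its intervals are contained in those of $I^*$. ∎

### 6.2 Proof of Lemma 3.2

For $U\subseteq\{1,\dots,k\}$, call a listed hyperplane *$U$-mixed* if its normal has entries of both signs on $U$. Call it *$U$-signed* if its normal is nonzero on $U$ and it is not $U$-mixed.

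Start with $U=\{1,\dots,k\}$. While some $U$-signed hyperplane contains $p$, delete the support of its normal from $U$. For the final $U$, put
$$\Sigma=\{x: x_i=p_i\text{ for }i\notin U\}.$$
Let $O$ consist of the points of $\Sigma$ strictly on the same side as $p$ of every $U$-signed hyperplane. Then $O$ is convex, open in $\Sigma$, and contains $p$. It lies in the cube, because $x_i=0$ and $x_i=1$ are $U$-signed for $i\in U$. Define $R=\{x\in O:x\ge p\}$.

**Part 1.** Substitute $x_i=p_i$ for $i\notin U$ in the $U$-signed hyperplanes, and orient their normals to be nonnegative. The conditions $w\cdot x>b$ follow from $x\ge p$. What remains are conditions $w\cdot x<b$, together with $x_i\le p_i$ for $i\notin U$.

**Part 2.** Let $x\ge p$ lie in the face of $p$. We check that $x-p$ is supported on $U$ throughout the deletion loop. A $U$-signed hyperplane through $p$, with normal $\nu$, also contains $x$. Thus $\nu\cdot(x-p)=0$. No two summands have opposite signs, so $x_i=p_i$ on the support of $\nu$. Hence $x\in\Sigma$. Since $x$ has the same sign vector as $p$, it lies in $R$.

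**Part 3.** If $U=\emptyset$, use the constant $\varphi(p)$. Otherwise the $U$-mixed hyperplanes cut $O$ into open *chambers*, whose union is dense in $O$. Each chamber lies in one face. On it, $\varphi$ is therefore an affine function $\ell$ of the coordinates in $U$, with nonnegative coefficients by monotonicity.

We list these functions by testing, for each face with no zero sign on a $U$-mixed hyperplane, whether it meets $O$. It remains to show that $\varphi$ is their maximum on $O$.

Call the distinct intersections of $U$-mixed hyperplanes with $\Sigma$ *walls*. Let $y\in O$ lie on exactly one wall $\nu\cdot x=b$, and choose $i,j\in U$ with $\nu_i>0>\nu_j$. Let $\ell^+$ and $\ell^-$ be the chamber functions on the positive and negative sides near $y$.

Monotonicity in coordinate $i$ gives $\ell^-(y)\le\varphi(y)\le\ell^+(y)$. Monotonicity in coordinate $j$ gives the reverse inequalities. The same holds at nearby points of the wall, so $\ell^+-\ell^-=\kappa(\nu\cdot x-b)$ on $\Sigma$ for some rational $\kappa$.

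Suppose $\kappa<0$. Then $\varphi=\min\{\ell^+,\ell^-\}$ near $y$ in $\Sigma$. Move to a nearby rational point of the wall, and vary only coordinates $i$ and $j$, by $u$ and $u'$. We obtain
$$\varphi=\ell^-+\kappa\nu_i u+\min\{-\kappa\nu_i u,\ \kappa\nu_j u'\},$$
which is a ridge. Hence $\kappa\ge0$, and $\varphi=\max\{\ell^+,\ell^-\}$ near $y$ in $\Sigma$.

Now let $x$ lie in any chamber, and let $\ell$ be the function of any chamber. Choose $x'$ in the latter chamber so that no point of the segment $[x',x]$ lies on two walls. This is possible because the excluded choices lie in finitely many proper affine subspaces of $\Sigma$. Along the segment, $\varphi$ is locally convex and hence convex. It equals $\ell$ near $x'$, so $\varphi(x)\ge\ell(x)$.

Thus $\varphi$ is the maximum of the listed functions on every chamber. Any other $x\in O$ has chamber points $x^-\le x\le x^+$ arbitrarily close to it. Monotonicity of $\varphi$ and continuity of the maximum give equality at $x$ as well. ∎

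### 6.3 Proof of Lemma 3.3

Write $R=R(p)$. The form of its inequalities gives two properties.

- **(R1)** If $p\le x\le x'$ and $x'\in R$, then $x\in R$. The same holds for $\bar R$ and for each individual chart.
- **(R2)** If $x\in R$, $y\in\bar R$ and $0<s\le1$, then $sx+(1-s)y\in R$.

Let $J\ni p$ be an invariant ideal, and put $\hat x=\sup J$. Since $J$ is closed downward and under $\vee$, it is a product of intervals $[0,\hat x_i)$ or $[0,\hat x_i]$. We claim that
$$y\in\bar R\text{ and }y\le\hat x\quad\Longrightarrow\quad C(y)\le\hat x.\tag{3}$$
For $0<s\le1$, each coordinate of $y_s=sp+(1-s)y$ either equals $p_i$ or is less than $\hat x_i$. So $y_s\in J\cap R$, and $C(y_s)=F(y_s)\le\hat x$. Letting $s\to0$ proves (3).

**Step 1.** The polyhedron contains $(p,1)$ and $\bar R$ is bounded, so $(z,\varepsilon)$ exists. Let $y=z\wedge\hat x$, which lies in $\bar R$ by (R1). We have $C(y)\le\hat x$ by (3), and $C(y)\le C(z)\le z+\varepsilon\mathbf 1$. Thus $(y,\varepsilon)$ is feasible. Optimality forces $y=z$, so $z\le\hat x$. If $\varepsilon=0$, parts 1 and 2 follow.

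**Step 2.** By (3), $z^+=z\vee C(z)\le\hat x$. If $z^+\notin\bar R$, parts 1 and 2 again follow.

**Step 3.** Now $\varepsilon>0$ and $z^+\in\bar R$. Let $T$ be the set of tight rows, those with $a_e\cdot z+b_e=z_{i_e}+\varepsilon$. Let $D$ be the set of their heads. Then $z_i^+=z_i+\varepsilon$ for $i\in D$.

There is no $u\ge0$ supported on $D$ with $u_{i_e}\ge a_e\cdot u+1$ for all $e\in T$. Otherwise, for small $\eta>0$, we would have $z\le z+\eta u\le z^+$, and so $z+\eta u\in\bar R$. The pair $(z+\eta u,\varepsilon-\eta)$ would satisfy the tight rows by the choice of $u$, and the other rows by their slack. This contradicts the minimality of $\varepsilon$. In particular, $T\ne\emptyset$.

By Farkas' lemma, a linear program finds $\pi\ge0$ on $T$ with $\sum_e\pi_e=1$ and
$$\mu_k:=\sum_{e\in T:\,i_e=k}\pi_e\ \le\ \sum_{e\in T}\pi_ea_{ek}\qquad(k\in D).$$
On $D'=\{k\in D:\mu_k>0\}$, define the nonnegative matrix
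$$A_{ik}=\frac1{\mu_i}\sum_{e\in T:\,i_e=i}\pi_ea_{ek}.$$
Then $\mu A\ge\mu$, so the powers of $A$ do not tend to zero and its spectral radius is at least 1. By Perron–Frobenius, the linear program $d\ge0$, $\sum_i d_i=1$, $Ad\ge d$ is feasible. Solve it, and extend $d$ by zeros outside $D'$.

For $i\in D'$, average the tight rows with head $i$, using the weights $\pi_e/\mu_i$. This gives
$$C_i(z+sd)\ge z_i+\varepsilon+s(Ad)_i\ge z_i+sd_i+\varepsilon,$$
which is (1).

Write $q=z+\sigma d$. Let $s\in[0,\sigma]$ be largest with $y=z+sd\le\hat x$. By (1) and (3), $\hat x_i\ge y_i+\varepsilon$ whenever $d_i>0$. Hence $s=\sigma$, since otherwise $s$ could be increased. So $q\le\hat x$, and (3) gives $q\vee C(q)\le\hat x$.

By (1), $q\vee C(q)\ge q+\varepsilon d$, and the latter point lies outside $\bar R$. By (R1), $q\vee C(q)\notin\bar R$. This proves parts 1 and 2. Taking $J$ to be the whole cube shows that $\Lambda(p)$ lies in the cube.

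**Part 3.** Let $M$ be the product of all denominators in the tables of $S$. In Section 6.2, the point $p$ enters the inequalities and rows only by being substituted for some coordinates. Hence all linear coefficients lie in $\mathbb Z/M$ and have bit length polynomial in the size of $S$. All constant terms lie in $\mathbb Z/(MQ)$.

Multiply the inequalities of Step 1 by $M$. By Cramer's rule, $(z,\varepsilon)$ has as a common denominator $Q$ times the absolute value of a subdeterminant of the resulting integer matrix. Evaluating $C$ contributes a further factor $M$.

The linear programs for $\pi$ and $d$ involve only the vectors $a_e$. So the bit length of $d$ has a polynomial bound independent of $p$. Finally, $\sigma=(b-w\cdot z)/(w\cdot d)$ for one of the inequalities of $\bar R$, which contributes another factor of such bit length. Every step takes polynomial time. ∎

### 6.4 Proof of Theorem 3.4

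*Chain bound.* If rational points $p^0\le p^1\le\dots\le p^m$ of the cube satisfy $p^{k+1}\notin R(p^k)$ for all $k<m$, then $m\le N$.

To prove this, choose for each $k<m$ a constraint whose arguments at $p^{k+1}$ lie outside their chart at $p^k$. Charge step $k$ to this constraint and to the face containing its arguments at $p^k$. By (R1), its arguments at all later points also lie outside that chart. By Lemma 3.2(2), they lie outside that face. So no pair is charged twice, which proves the bound.

Let $x^*$ be the least solution above $p$, and put $p^k=\Lambda^k(p)$. The points below $x^*$ form an invariant ideal, so $p^k\le p^{k+1}\le x^*$ by Lemma 3.3(1). By the chain bound, $p^{k+1}\in R(p^k)$ for some $k\le N$. Lemma 3.3(2) then gives
$$F(p^{k+1})=C(p^{k+1})\le p^{k+1}.$$
Thus $p^{k+1}=x^*$, and all later iterates equal $x^*$.

By Lemma 3.3(3), the whole computation adds to the common denominator a number of bits polynomial in the size of $S$ alone. It therefore takes polynomial time. ∎

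### 6.5 Proofs of Theorem 3.5 and Corollary 3.6

Compute the vectors $x(0),\dots,x(t_{max})$ of Lemma 3.1 in order. At time $t$, the fact and delay constraints give a known lower bound. Apply Theorem 3.4 from this bound to $S_0$ without the acyclic part belonging to delayed rules. Then evaluate that part directly.

Each time step adds polynomially many bits to a common denominator of all values computed so far. The total time is therefore polynomial. Lemma 3.1 now decides consistency and gives the minimal model. A fact is entailed exactly when the program is inconsistent or the fact holds in this model.

For the corollary, the proviso makes the set of untargeted triples independent of the interpretation. For each untargeted slot at a time $t\ge1$, add lower bounds copying all its variables from time $t-1$. The codes of every canonical model satisfy these bounds.

The only other constraints into such a slot are coherence constraints, which the copied values satisfy. By leastness, the slot is an exact copy. The rest of Section 6.1 and the computation above apply unchanged. ∎

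### 6.6 Proof of Theorem 4.1

**Removing time.** The vectors $x(t)$ of Lemma 3.1 do not depend on the horizon. They are nondecreasing in $t$, by induction: facts persist, and the lower bounds from delay constraints only grow. This does not use ridge-freeness.

Let $S$ consist of $S_0$ and the fact and delay constraints with their time indices erased. Below, $F$, $\Lambda$ and $N$ refer to $S$. Let $\Psi(r)$ be the least solution of $S_0$ above $r\vee F(r)$. This map is monotone, and Theorem 3.4 computes it.

Put $x(-1)=0$, and let $\Delta$ exceed all delays and starting times. Since the $x(t)$ are nondecreasing,
$$x(t)\le\Psi(x(t-1))\qquad\text{and}\qquad\Psi(x(t))\le x(t+\Delta).$$
Consequently, within the cube,
$$J^*:=\{x: x\le x(t)\text{ for some }t\}=\{x:x\le\Psi^k(0)\text{ for some }k\}.$$
This is an invariant ideal, and $\Psi$ maps it into itself.

It suffices to compute $J^*$ as a product of intervals. Their right endpoints are the limits of the variables, and an interval is closed exactly when its limit is reached. The $\mathit{clash}$ coordinate decides consistency. For an atom query, add its endpoints to $K$ and add an auxiliary variable evaluating it.

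**The algorithm.** Start with $p=0$ and repeat the following steps, maintaining $p\in J^*$. Compute $z=\Lambda(p)$ and $R=R(p)$. By Lemma 3.3, $z\le\sup J^*$.

*Case 1: $z\notin\bar R$.* Some inequality of $\bar R$ has $w\cdot z>b$. Let $Q$ be a common denominator of $p$ and $z$, let $M$ be as in Section 6.3, and let $W=\lfloor\|w\|_1\rfloor+1$. Then $w\cdot z-b\ge1/(MQ)$. Put
$$p'=p\vee\Big(z-\frac{1}{MQW}\mathbf 1\Big).$$
We have $w\cdot p'>b$, so $p'\notin R$. Each coordinate of $p'$ equals $p_i$ or is less than $z_i$, so $p'\in J^*$. Continue from $p'$.

*Case 2: $z\in\bar R$.* By Lemma 3.3, $C(z)\le z$. Compute $r^0=p$ and $r^{j+1}=\Psi(r^j)$ for $0\le j\le n$. These points are nondecreasing and lie in $J^*$. If $r^{n+1}\notin R$, continue from $r^{n+1}$. Otherwise all $r^j$ lie in $R$, and we stop.

**The output.** Suppose the algorithm stops. We first show by induction that $r^j\le z$, which holds for $j=0$. Assume it for $j$ and let $y=r^{j+1}\wedge z$, a point of $R$.

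Both $r^{j+1}$ and $z$ satisfy $x_{i_e}\ge a_e\cdot x+b_e$ for every row $e$ of $S_0$. Since $a_e\ge0$, so does $y$, and hence $y$ solves $S_0$. Also $F(r^j)=C(r^j)\le C(z)\le z$, so $y\ge r^j\vee F(r^j)$. The definition of $\Psi$ gives $r^{j+1}\le y\le z$.

The sets $Z_j=\{i:r^j_i=z_i\}$ are therefore nested, and $Z_j=Z_{j+1}$ for some $j\le n$. We claim that $J^*$ equals
$$J=\{x\in[0,1]^n:\ x\le z,\text{ and }x_i<z_i\text{ for }i\notin Z_j\}.$$
The inclusion $J\subseteq J^*$ follows from $z\le\sup J^*$ and $r^j\in J^*$.

For the converse, take $0<s\le1$ and put
$$u=(1-s)z+sr^j,\qquad u'=(1-s)z+sr^{j+1}.$$
Both points lie in $R$ by (R2), and both lie in $J$ because $Z_j=Z_{j+1}$. We have $u\le u'$, and convexity gives
$$F(u)=C(u)\le(1-s)C(z)+sC(r^j)\le u'.$$
Moreover $u'$ satisfies the rows of $S_0$, being a convex combination of two points that do. Since $u'\in R$, it solves $S_0$. Hence $\Psi(u)\le u'$.

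Every point of $J$ lies below $u$ for small enough $s$, so $\Psi(J)\subseteq J$. Since $0\le r^j\in J$, also $0\in J$. Therefore $J^*\subseteq J$.

**Running time.** Each round that continues moves to a point $p'\ge p$ outside $R(p)$. By the chain bound of Section 6.4, there are at most $N+1$ rounds. Each round makes one call to $\Lambda$ and at most $n+1$ calls to $\Psi$. Each call, and each update in Case 1, adds to the common denominator a number of bits polynomial in the size of $S$ alone. ∎

### 6.7 Proof of Proposition 4.2

We reduce from 3SAT. The proof adapts two standard devices: simulating negation with pairs of monotone wires [18], and generating sign patterns with an iterated tent map, as in [19].

**Two gates.** In the ridge of $\varphi$, substitute $x=x_0+\rho a/\gamma$ and $y=y_0+\rho b/\delta$ for a small rational $\rho>0$. This gives a term
$$\tau(a,b)=c_0+c_1'a+c_2'b+\rho\min\{a,b\}\qquad(a,b\in[0,1]).$$
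Choose $\theta=2^{-k}<1$ so small that $\omega=\rho(1-\theta)/(2\theta)$ is at least $c_1'$ and $c_2'$. Define
$$\mu^\pm(a,b)=\tfrac12(a+b)\pm\tfrac\theta2|a-b|.$$
Then
$$\tau+(\omega-c_1')a+(\omega-c_2')b=c_0+(\rho/\theta)\mu^-.$$
So $\mu^-$ is a response curve applied to a weighted average of $\tau$, $a$ and $b$. The gate $\mu^+$ is a weighted average of $a$, $b$ and $\max\{a,b\}$.

**Circuits.** Consider circuits with one input $x$. The gates are $\mu^\pm$, the mean of two values, the constant $\frac12$, and the functions $2x-\frac12$ and $x\pm\frac14$ clipped to $[0,1]$. All these gates are continuous and nondecreasing.

For $x\in[\frac14,\frac34]$, put $s=4x-2$. Say that two wires *carry* a function $g(s)$ at level $j$ if their values are $x\pm2^{-j}g(s)$ on this range. The pairs $(2x-\frac12,\frac12)$ and $(x+\frac14,x-\frac14)$ carry $s$ and 1 at level 2. We have the following operations.

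- Swapping the wires negates $g$.
- Taking the mean of each wire with $x$ raises the level by one.
- For $g,g'$ at level $j$, the means of corresponding wires carry $g+g'$ at level $j+1$.
- Applying $\mu^+$ and $\mu^-$ to a pair at level $j$ gives $|g|$ at level $j+k$.
- Multiplying $g$ by a power of two changes only the level.

Maxima and minima are $(g+g'\pm|g-g'|)/2$. Hence any straight-line computation from $s$ and 1 using negation, addition, doubling, halving, absolute value, maximum and minimum can be carried by a circuit of polynomial size.

Given a formula in $m$ variables, put $s_1=s$ and $s_{i+1}=1-2|s_i|$. Give the $i$-th variable the value $s_i$ and its negation the value $-s_i$. Let $g(s)$ be the minimum over clauses of the largest value of a literal. If $g(s)>0$, the formula is satisfiable.

Conversely, let $\sigma\in\{\pm1\}^m$ be a satisfying assignment. Put $s_{m+1}=0$ and $s_i=\sigma_i(1-s_{i+1})/2$. Then $s_i\in(-1,1)$ has sign $\sigma_i$ and is an odd multiple of $2^{-(m+1-i)}$. Thus $g(s_1)\ge2^{-m}$.

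Take as output the wire $\psi(x)=x+2^{-j}(2^{-m}-g(s))$. The formula is satisfiable exactly when $\psi(x)\le x$ for some $x\in[\frac14,\frac34]$.

**The program.** Make each gate a node, treating the input as an identity gate. Make each wire an edge, and add an edge from the output to the input. Non-fluent facts record the type of each gate and the arguments that each edge supplies. For each gate type $\chi$ and each $i\in\{1,2\}$, include the rule
$$X_i\xleftarrow{\Delta t}\mathsf{Tr},\big(\langle\mathit{arg}_i,[1,1]\rangle,\ \langle\mathit{type}_\chi,[1,1]\rangle,\ \chi(\mathrm{pro}(X_1),\mathrm{pro}(X_2))\big)_{\mathrm{id},0}.$$
These rules depend only on $\varphi$.

Let $\Delta t=0$. In any model, the value $x=\mathrm{pro}(X_1)$ at the input satisfies $x\ge\psi(x)$, by monotonicity of the gates. Conversely, if $x\ge\psi(x)$, evaluating the circuit and using one-point intervals at the nodes satisfies all rules.

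With the fact $\langle X_1,[\frac14,\frac34]\rangle$ at the input, the program is therefore consistent exactly when the formula is satisfiable. With the fact $\langle X_1,[\frac14,1]\rangle$ instead, it is always consistent, since $\psi(1)\le1$. It then entails $\langle X_1,(\frac34,1]\rangle$ at the input exactly when the formula is unsatisfiable. This proves part 1.

For part 2, let $\Delta t=1$ and keep the first fact at all times. If the formula is satisfiable, use the model above at all times $t\ge1$. At time 0, use $[0,1]$ for every fluent label except the input's $X_1$, which is $[x,x]$. This gives a model for every horizon.

Conversely, suppose every horizon is consistent. The lower endpoints of the minimal model are nondecreasing in time, by Section 6.6. By continuity of the gates, their limit at the input satisfies $x\in[\frac14,\frac34]$ and $x\ge\psi(x)$. So the formula is satisfiable. ∎
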